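# Breeding substring constraints in polynomial time from slightly noisy data

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint-breeding learner (Moreton, 2019), in which a finite population of constraints reproduces after each error and mutates blindly, is shown to search an exponentially large constraint space in polynomial time. Mutation need only edit one end of a string and redraw the constraint's sign. Trials are drawn independently from any distribution on pairs of strings of bounded length, and a small fraction are garbled into random fragments with random feedback. With suitably small learning and mutation rates, a polynomial population then approximately matches, in expected average log loss, every MaxEnt grammar of substring constraints with polynomial total weight. No intermediate constraint has to be useful. Without the garbled trials, every blind mutation operator needs exponential resources on a family of one-constraint patterns. With them, learning of those patterns is proved to be abrupt. The polynomials are of very high degree.

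## 1 Introduction

Moreton (2019) proposed that a single mechanism both induces and weights the constraints of a Harmonic Grammar. A weight is the size of a sub-population, errors cause differential reproduction, and mutation supplies new constraints. He analyzed the reweighting of a fixed constraint set and studied induction by simulation (see also Moreton, 2020). That leaves open whether breeding is a feasible way to find a constraint. The number of constraints grows exponentially with their size, and a constraint that is half built may be of no use, so that selection seems to have nothing to act on.

Other learners deal with this difficulty by bounding constraint size (Hayes and Wilson, 2008), by extending constraints greedily according to their usefulness (Della Pietra et al., 1997), or by collecting frequent substrings from the data (Ron et al., 1996). The last option is closed to a learner whose mutations do not see the data. In Valiant's (2009) model of evolution, Feldman (2008) obtained general polynomial bounds with mutation operators built to simulate a learning algorithm. Ordinary local mutation, by contrast, is slow to cross wide fitness valleys and plateaus (van Nimwegen and Crutchfield, 2000; Weissman et al., 2009).

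This paper shows that ordinary local mutation is enough, provided that it can change a constraint's sign and that the data contain a little noise of a suitable kind. The reason is that selection acts one trial at a time. A constraint that is useless on average is still favored on some errors and disfavored on others, so the logarithm of its weight wanders. It eventually wanders high enough to found sub-populations of all its neighbors. Constraints that never occur in the data do not fluctuate in this way, so the search follows the structures that do occur.

Fluctuating environments are known to speed up evolution in simulations and in diffusion models (Kashtan et al., 2007; Otwinowski et al., 2011), and the wandering of abundances under zero-mean selection is well studied (e.g., Meyer and Shnerb, 2018). What is added here is a polynomial guarantee for a finite population in an exponentially large space, together with an exponential lower bound when the fluctuations are removed. The main obstacle is that the fluctuations come from the learner's own errors, which the rest of the population is working to correct.

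After the learner is defined (§2), two conditions on the schema and the data (§3) are shown to imply near-optimal expected average loss in polynomial time, for independent trials and small enough rates (§4). Substring constraints meet the conditions for every distribution on strings of bounded length, once a small fraction of trials is garbled (§5). A family of one-constraint patterns shows that the garbled trials cannot simply be dropped, and yields provably abrupt learning curves (§6). Consequences and limitations are taken up in §7.

## 2 The breeder

A *trial* is a pair $z=(x^+,x^-)$ consisting of an intended winner and an intended loser, and $\bar z=(x^-,x^+)$ is its reversal. Trials are drawn independently from a distribution $P$ with countable support. The *schema* is a countable set of constraints $c$, each of which gives every candidate an integer score. We write $d_c(z)=c(x^+)-c(x^-)$ and assume that $|d_c(z)|\le D$ on the support of $P$, where $D\ge1$. A trial *engages* $c$ if $d_c(z)\ne0$. The probability of this is $p_c$, and $c$ is *attested* if $p_c>0$.

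The learner's state is a finite population of micro-constraints $(c,s)$. The sign $s=\pm1$ says whether the micro-constraint rewards or penalizes. Each has weight $\zeta$, and $w_c^s$ is the total weight of the copies of $(c,s)$. Let

$$v_c=w_c^+-w_c^-,\qquad m_c=w_c^++w_c^-,\qquad W=\sum_c m_c .$$

The population size is $W/\zeta$. The harmony gap on a trial is $H(z)=\sum_c v_cd_c(z)$, and the learner errs with probability

$$\sigma(-H(z)),\qquad\text{where }\sigma(h)=1/(1+e^{-h}). \tag{1}$$

A correct response changes nothing. After an error on $z$, each micro-constraint $(c,s)$ is independently replaced by $\lfloor f\rfloor$ or $\lceil f\rceil$ offspring, with mean

$$f=e^{\eta s d_c(z)}. \tag{2}$$

This is the rule of Moreton (2019, §2), with $\eta=\log(1+\epsilon)$.

Each offspring is independently a *mutant* with probability $\mu$, and otherwise copies its parent. Mutants are drawn independently from a distribution that may depend on the parent and on the current population, so mating is allowed. The distribution is *blind*: it has no other access to the data. Fix $q>0$, and write $c\to c'$ if a mutant of $(c,+)$ or $(c,-)$ always has probability at least $q$ of being $(c',+)$ and at least $q$ of being $(c',-)$. Change of sign is an addition to the mutations listed by Moreton (2019). The use of two signs follows the $\mathrm{EG}^{\pm}$ algorithm of Kivinen and Warmuth (1997).

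The population starts as $N=1/\zeta$ copies of $(c_0,-)$, where $c_0$ scores all candidates alike. There is no weight decay and no cap on its size.

Time $t$ refers to the state just before trial $t$, counting from 0. Let $S_c(t)$ be the sum of $d_c(z)$ over the errors made before time $t$. This is the total score of the winners on $c$ minus the total score of the learner's responses. A *grammar* is a finitely supported vector $v$ of net weights, and its log loss is

$$\mathcal L_P(v)=\mathbb E_{z\sim P}\log\Bigl(1+e^{-\sum_c v_cd_c(z)}\Bigr).$$

## 3 Conditions on the schema and the data

Let $P_0(z)=\min(P(z),P(\bar z))$. We assume that the following hold for some $\Gamma\ge1$.

**Access.** Every attested $c$ satisfies $c\to c$ and is the end of a chain $c_0\to c_1\to\cdots\to c_j=c$ in which $p_{c_i}\ge p_c/\Gamma$ for all $i\ge1$.

**Contrast.** Every attested $c$ has a list of trials $z_{c,1},\dots,z_{c,b_c}$ such that $\sum_i d_{c'}(z_{c,i})$ is 1 for $c'=c$ and 0 for every other $c'$. For every trial $z$,

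$$\sum_{(c,i):\,z_{c,i}=z}p_c\le\Gamma P_0(z). \tag{3}$$

Access requires the constraints along the chain to occur in the data, but does not require them to be useful. Contrast generalizes the idea of a minimal pair, and asks that the trials in question sometimes occur with either member as winner. Inequality 3 implies

$$P_0(z_{c,i})\ge p_c/\Gamma,\qquad \sum_c b_cp_c\le\Gamma. \tag{4}$$

Fix an accuracy $\delta\in(0,1)$ and let $G=\lceil1000D\Gamma/\delta\rceil$. Positive parameters $\eta,\mu,\zeta$ are *admissible* if

$$\eta\le G^{-16},\qquad \mu\le\min(\eta^{400},\,q^2/16),\qquad \zeta\le\mu^{25}. \tag{5}$$

The exponents are chosen for ease of checking. Define

$$\Lambda=7\log(1/\mu),\quad U=\lceil\Lambda/\eta\rceil,\quad \ell=G^6,\quad L=1600U^2\ell,\quad T=L^9. \tag{6}$$

The run lasts $T$ trials and is divided into *windows* of $L$ trials. Note that $L\le U^3$. Writing $x=\log(1/\mu)$, we have $x>44000$, and so $\log U\le\log(8x)+x/400\le x/324$. Hence

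$$\mu\le T^{-12}. \tag{7}$$

If the parameters are about as large as (5) allows, then $N$ and $T$ are polynomial in $D$, $\Gamma$, $1/q$ and $1/\delta$. The size of the schema does not enter.

## 4 Convergence of the breeder

Access, Contrast and admissibility are assumed throughout this section. Call $c$ a *target* if $p_c\ge\delta/D$. We will show that every target acquires sub-populations of both signs, and that it is weighted correctly on average from then on. Sections 4.2–4.4 are needed only if a target exists, and assume that one does.

### 4.1 Growth of the population

The first task is to rule out a population explosion. For a given state, let

$$Q=\sum_c p_cm_c,\qquad g=-\mathbb E_z[\sigma(-H(z))H(z)].$$

**Proposition 1.** *For $t\le T$, $\mathbb EW_t\le1+t$. For $1/\eta\le t\le T$,*

$$\sum_{\tau<t}\mathbb EQ_\tau\le25\Gamma t,\qquad \sum_{\tau<t}\mathbb Eg_\tau\le\frac1\eta+25\eta D^2\Gamma t .$$

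*Proof.* Primes denote the next state, and expectations of primed quantities are conditional on the present state. Mutation preserves total weight, and $e^y\le1+y+y^2$ for $|y|\le1$. Equation 2 therefore gives

$$\mathbb EW'-W\le-\eta g+\eta^2D^2Q. \tag{8}$$

We have $h\sigma(-h)\le1$ for $h\ge0$, and $h\sigma(-h)\le h/2$ for $h\le0$. Since $P_0(\bar z)=P_0(z)$ and $H(\bar z)=-H(z)$,

$$g+1\ge\tfrac12\sum_zP_0(z)\max(-H(z),0)=\tfrac14\sum_zP_0(z)|H(z)|\ge0 .$$

Contrast gives $v_c=\sum_iH(z_{c,i})$ for attested $c$, so by (3), $\sum_cp_c|v_c|\le4\Gamma(g+1)$. Let $R=2\sum_c\sqrt{w_c^+w_c^-}$. Because $m_c\le|v_c|+2\sqrt{w_c^+w_c^-}$,

$$Q\le R+4\Gamma(g+1). \tag{9}$$

Substituting in (8) and using $8\eta D^2\Gamma\le1$ yields

$$\mathbb EW'-W\le-\tfrac\eta2(g+1)+\eta(1+R). \tag{10}$$

To bound $R$, condition on an error on $z$. Let $a_c^s=w_c^se^{\eta sd_c(z)}$, so that $a_c^+a_c^-=w_c^+w_c^-$. Let $j_c$ be the expected weight of the new mutants with constraint $c$. By the Cauchy–Schwarz inequality,

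$$\mathbb E\sqrt{(w_c^+)'(w_c^-)'}\le\sqrt{(a_c^++j_c)(a_c^-+j_c)}\le\sqrt{w_c^+w_c^-}+\sqrt{j_c(a_c^++a_c^-+j_c)} .$$

Now $\sum_cj_c\le2\mu W$ and $\sum_c(a_c^++a_c^-+j_c)\le4W$. A second use of Cauchy–Schwarz gives

$$\mathbb ER'\le R+6\sqrt\mu\,W. \tag{11}$$

Initially $W_0=1$ and $R_0=0$. Suppose that $\mathbb ER_\tau\le1$ for all $\tau<t$. Then (10) gives $\mathbb EW_\tau\le1+2\eta\tau\le1+\tau$ for $\tau\le t$, and (11) gives $\mathbb ER_t\le6\sqrt\mu\,T^2\le1$. By induction, both bounds hold up to time $T$.

Summing (10) now shows that $\sum_{\tau<t}\mathbb E(g_\tau+1)\le2/\eta+4t\le6t$ for $t\ge1/\eta$. The bound on $Q$ follows from (9). The bound on $g$ follows by summing (8). □

### 4.2 Seeded constraints

Call trial $t$ *regular* if $W_{t+1}\le\mu^{-1/4}$ and, in case it is an error on $z$, the following hold.

1. The new mutants have total weight at most $\sqrt\mu$.
2. If $w_c^s(t)\ge\mu^6$, then $w_c^s(t+1)\ge w_c^s(t)\,e^{\eta sd_c(z)-2\mu}$.
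3. If $m_c(t)\ge\sqrt\mu$ and $c\to c'$, then both weights of $c'$ are at least $\mu^2$ at time $t+1$.

The run is *regular* if all its trials are regular and every window contains an error.

**Proposition 2.** *The run is regular with probability at least $1-4/T$.*

*Proof.* By Proposition 1, Markov's inequality and (7), the probability that some $W_t$ exceeds $\mu^{-1/4}$ is at most $2T^2\mu^{1/4}\le2/T$.

Condition on a state with $W\le\mu^{-1/4}$ and on an error. By Markov's inequality, Clause 1 fails with probability at most $2\mu^{1/4}$.

Clauses 2 and 3 comprise at most $W\mu^{-6}+W\mu^{-1/2}/q\le\mu^{-7}$ inequalities. Each follows from a lower bound on the weight of one kind of offspring of one group of parents. That weight is a sum of at most $W/\zeta$ independent terms in $[0,2\zeta]$, so its variance is at most $\zeta/\mu$. For Clause 2, the non-mutant offspring have mean weight $(1-\mu)w_c^se^{\eta sd_c(z)}$. For Clause 3, the mutants of the required kind have mean weight at least $\mu^{3/2}q/2\ge2\mu^2$. In both cases the mean exceeds the required value by at least $\mu^8$. By Chebyshev's inequality, some inequality fails with probability at most $\zeta\mu^{-24}\le\mu$.

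Finally, since a target exists, (4) supplies a $z$ with $P_0(z)\ge G^{-2}$. The learner errs with probability at least $1/2$ on one of $z$ and $\bar z$. A window is therefore free of errors with probability at most $e^{-L/(2G^2)}\le\mu$.

The total failure probability is at most $2/T+T(2\mu^{1/4}+2\mu)\le4/T$. □

A constraint is *seeded* from the first time at which both of its weights are at least $\mu^2$. For a seeded constraint, define its departure from the exact multiplicative update by

$$\xi_c^s(t)=\log\frac{w_c^s(t+1)}{w_c^s(t)}-\eta s\bigl(S_c(t+1)-S_c(t)\bigr). \tag{12}$$

**Proposition 3.** *As long as all trials are regular, both weights of a seeded constraint $c$ stay in $[\mu^6,1/\mu]$. Over any interval of that period after $c$ is seeded, $S_c$ changes by at most $2U$, and $\sum_{t,s}|\xi_c^s(t)|\le3\Lambda$.*

*Proof.* The upper bound follows from regularity. While both weights are at least $\mu^6$, Clause 2 shows that each trial multiplies their product by at least $e^{-4\mu}$. The product thus remains at least $\mu^4e^{-4\mu T}\ge\mu^5$, which keeps each weight at least $\mu^6$. This proves the first claim by induction, and shows that $\xi_c^s\ge-2\mu$.

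Summing (12) over an interval gives $\eta s\,\Delta S_c\le\Lambda+2\mu T\le2\Lambda$ for both signs $s$, so $|\Delta S_c|\le2U$. Summing over $s$ as well cancels $\Delta S_c$ and gives $\sum_{t,s}\xi_c^s\le2\Lambda$. Since $|\xi_c^s|\le\xi_c^s+4\mu$, the last claim follows. □

### 4.3 A fluctuation that the other constraints cannot correct

Proposition 3 confines $S_c$ to a bounded range. We now show that a learner which does not reweight $c$ is unlikely to keep it there.

Fix a constraint $c^*$ with $p_{c^*}\ge1/G$, and a finite set $V$ of other constraints. A *shadow learner* has finitely many nonzero, nonnegative real weights, and responds according to (1). Its quantities carry tildes. For $c\in V$ its weights are $\tilde w_c^s(t)=\tilde w_c^s(0)e^{\eta s\tilde S_c(t)}$. All its other weights are constant. Let $\tilde Q=\sum_{c\in V}p_c\tilde m_c$.

Run the shadow learner for $L$ trials, divided into $B=1600U^2$ *blocks* of $\ell$ trials. A block is *calm* if $\tilde Q\le8G^2$ at its start.

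**Proposition 4.** *The probability that at least half of the blocks are calm and $|\tilde S_{c^*}(L)|\le2U$ is at most $1/4$.*

*Proof.* The method is to extract fair coins from lattice-valued random variables (Mineka, 1973; McDonald, 1979). Write $\mathrm{TV}$ for the total variation distance between laws. We use two standard facts. If $Y$ is the number of heads in $J$ fair tosses, then

$$\mathrm{TV}(Y,Y+1)=\max_y\Pr(Y=y)\le(J+1)^{-1/2}. \tag{13}$$

If $J$ is binomial with parameters $r$ and $\pi$, then

$$\mathbb E(J+1)^{-1/2}\le\bigl(\mathbb E(J+1)^{-1}\bigr)^{1/2}\le(r\pi)^{-1/2}. \tag{14}$$

Condition on the state at the start of a calm block. Let $X$ be the increment over the block of the vector $(\tilde S_c)_{c\in V\cup\{c^*\}}$. Let $d(z)$ be the vector of score differences on the same coordinates, and let $\mathbf e$ be the unit vector for $c^*$. We first show that

$$\mathrm{TV}(X,X+\mathbf e)\le1/2. \tag{15}$$

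Let $X^\circ$ be the increment that would result if the weights were frozen during the block. Whatever happens in the block, each weight stays within a factor $e^{\eta D\ell}\le1+2\eta D\ell$ of its starting value. The harmony gap on a fresh trial therefore differs from the frozen gap by at most $16\eta D^2\ell G^2$ in expected absolute value. Since $\sigma$ is 1-Lipschitz, coupling the responses gives

$$\mathrm{TV}(X,X^\circ)\le16\eta D^2\ell^2G^2\le1/8 .$$

The vector $X^\circ$ is a sum of $\ell$ independent steps. Let $z$ be in the Contrast list of $c^*$, and let $\pi=1/(\Gamma G)$. By (4), both $z$ and $\bar z$ have probability at least $\pi$. One of them, say $y$, has frozen gap at most 0. A step equals $d(y)$ with probability at least $\pi/2$, through an error on $y$. It equals 0 with probability at least $\pi/2$, through a correct response on $\bar y$. Each step can thus be generated so that, with probability $\pi$, it is $d(y)$ times a fair 0–1 coin. By (13) and (14),

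$$\mathrm{TV}(X^\circ,X^\circ+d(z))\le(\ell\pi)^{-1/2}.$$

The list has at most $\Gamma G$ entries by (4), and their vectors sum to $\mathbf e$. The triangle inequality gives $\mathrm{TV}(X^\circ,X^\circ+\mathbf e)\le(\Gamma/G)^{3/2}\le1/4$, and (15) follows.

Let $\nu$ be the law of $X$, and put $\phi(x)=\min(\nu(x),\nu(x+\mathbf e))$. By (15), $\sum_x\phi(x)\ge1/2$. The measure that places mass $\phi(x)/2$ on each of $x$ and $x+\mathbf e$, for every $x$, is dominated by $\nu$. We can therefore generate $X$ as follows. With probability $1/2$ the block is *flagged*, and $X$ is a random vector plus $\mathbf e$ times an independent fair coin. Otherwise $X$ is drawn from the remainder of $\nu$.

These coins do not affect the $V$-coordinates. Hence they affect neither the laws of later blocks nor which blocks are calm.

Draw $B/2$ flag decisions in advance for the first $B/2$ calm blocks, and let $J$ be the number of flags among them. Condition on everything except the coins of those flagged blocks. If at least $B/2$ blocks are calm, then $\tilde S_{c^*}(L)$ is a constant plus the number of heads in $J$ fair tosses. By (13) and (14), the probability in question is at most

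$$(4U+1)(B/4)^{-1/2}=\frac{4U+1}{20U}\le\frac14. \qquad\square$$

### 4.4 The spread of seeding

Call $c$ *common* if $p_c\ge L^{-3}$, and *rare* otherwise. By (4), there are at most $\Gamma L^3\le L^4$ common constraints. Every constraint after $c_0$ on the Access chain of a target has $p_c\ge1/G$, and so is common.

A state is *ripe* if $m_c\ge\sqrt\mu$ and $c\to c'$ for some $c$ and some unseeded common $c'$. By Clause 3, the next error seeds $c'$ if it is regular. A window is *quiet* if all of the following hold.

- (a) Some target is unseeded at its start, and all trials of the run up to its end are regular.
- (b) None of its trials begins in a ripe state, and none of them seeds a common constraint.
- (c) The sum of $|\xi_c^s(t)|$ over its trials, over both signs, and over the common constraints seeded at its start is at most $L^{-2}$.
- (d) The sum of $Q_t$ over its trials is at most $G^2L$.

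**Proposition 5.** *Given any history up to its start, a window is quiet with probability at most $1/2$.*

*Proof.* We may assume that the earlier trials are regular, that some target is unseeded, and that the starting state is not ripe, since otherwise the probability is 0. On the chain of that target, let $c_i$ be the first unseeded constraint with $i\ge1$. If $i$ were 1, then no error could have occurred yet, since the first error seeds $c_1$. The state would then be ripe. So $i\ge2$, and $c^*=c_{i-1}$ is seeded and has $p_{c^*}\ge1/G$.

Let $V$ consist of the seeded common constraints other than $c^*$. As long as (b) has not been violated, every common constraint outside $V$ has $m_c<\sqrt\mu$. For $c^*$ this is because $c^*\to c_i$. For the others it is because $c\to c$.

Start a shadow learner with the breeder's current weights on $V$ and on the rare constraints, and with weight 0 on the remaining common constraints. Give both learners the same trials, and decide their responses with the same uniform random numbers.

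Call a trial *matched* if the learners have agreed on all earlier trials of the window and none of (a)–(d) has been violated by the history up to and including its starting state. Call it a *repeat* if it engages a rare constraint that an earlier trial of the window engaged. By (4), the window contains a repeat with probability at most

$$L^2\sum_{c\text{ rare}}p_c^2\le\Gamma/L .$$

Consider a matched trial $z$ that is not a repeat. By (c), each weight in $V$ differs between the learners by at most $2L^{-2}$ times the breeder's weight. The other common constraints have total weight at most $L^4\sqrt\mu$. The copies of the rare constraints that $z$ engages have had exactly one offspring each at every error in the window. Their weights have thus changed only through mutation, and by Clause 1 the changes total at most $2L\sqrt\mu$. Hence

$$|H(z)-\tilde H(z)|\le2L^{-2}\sum_{c\in V}m_c|d_c(z)|+3DL^4\sqrt\mu .$$

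This bounds the probability of disagreement on $z$. Its average over $z$ is at most $2DL^{-2}Q_t+3DL^4\sqrt\mu$. By (d), the values $Q_t$ at matched trials sum to at most $G^2L$. In a quiet window, the first disagreement must fall on a matched trial. Therefore

$$\Pr(\text{quiet, with a disagreement})\le\frac\Gamma L+\frac{2DG^2}L+3DL^5\sqrt\mu\le\frac14 .$$

Now suppose that the window is quiet and the learners always agree. Proposition 3 gives $|\tilde S_{c^*}(L)|\le2U$. By (c), $\tilde Q\le2Q$ throughout, and within a block $\tilde Q$ changes by a factor of at most 2. By (d), the values of $\tilde Q$ at the starts of blocks sum to at most $4G^2B$, so at least half of the blocks are calm. By Proposition 4, this case has probability at most $1/4$. □

**Proposition 6.** *With probability at least $1-1/G$, the run is regular and every target is seeded by time $L^8$.*

*Proof.* Consider the first $L^7$ windows. By Proposition 5, the number that are not quiet stochastically dominates the number of heads in $L^7$ fair tosses. By Chebyshev's inequality, it is at least $L^7/4$ except with probability $4/L^7$.

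By Proposition 1, the expected number of these windows violating (d) is at most $25\Gamma L^7/G^2$. That number is therefore at most $L^7/8$ except with probability $200\Gamma/G^2\le1/(5G)$.

Suppose that both bounds hold, that the run is regular, and that some target is unseeded at time $L^8$. Then none of the windows violates (a). If a window violates (b), then a common constraint is seeded in it or in the next window, because every window contains an error. At most $2L^4$ windows do so. By Proposition 3, at most $3\Lambda L^4\cdot L^2$ windows violate (c). The number of windows that are not quiet is thus at most

$$2L^4+3\Lambda L^6+L^7/8<L^7/4,$$

which is a contradiction. With Proposition 2, the failure probability is at most $4/T+4/L^7+1/(5G)\le1/G$. □

### 4.5 Fit to the data

**Theorem 1.** *Suppose that trials are independent, that Access and Contrast hold, and that the parameters are admissible. Then the expected population size is at most $N(1+T)$ throughout the run. For every constraint $c$ in the schema,*

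$$\mathbb E|S_c(T)|\le\delta T, \tag{16}$$

*and for every grammar $v^*$,*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal L_P(v(t))\le\mathcal L_P(v^*)+\delta\bigl(1+\|v^*\|_1\bigr). \tag{17}$$

*The parameters can be chosen so that $N$ and $T$ are polynomial in $D$, $\Gamma$, $1/q$ and $1/\delta$.*

*Proof.* The size bounds come from Proposition 1, (5) and (6). If $c$ is not a target, then $\mathbb E|S_c(T)|\le Dp_cT\le\delta T$. If $c$ is a target, Propositions 3 and 6 give

$$\mathbb E|S_c(T)|\le DL^8+2U+DT/G\le\delta T .$$

The function $\log(1+e^{-h})$ is convex, with derivative $-\sigma(-h)$. Hence

$$\mathcal L_P(v(t))-\mathcal L_P(v^*)\le g_t+\sum_cv_c^*\,\mathbb E_z[\sigma(-H_t(z))d_c(z)] .$$

The last expectation is the conditional mean of $S_c(t+1)-S_c(t)$. Summing over $t$ and using Proposition 1 and (16), the expected total excess loss is at most $1/\eta+25\eta D^2\Gamma T+\delta T\|v^*\|_1$. The first two terms total less than $\delta T$. □

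Inequality 16 is an averaged form of the MaxEnt requirement that observed and expected scores agree. It holds for the whole schema, although the population contains only a small part of it.

## 5 Constraints as parts of representations

In the Subtree Schema of Moreton (2019), representations themselves serve as constraints. We consider two simple schemas of that kind.

In the *string schema*, representations are strings over a finite alphabet $\mathcal A$. The *parts* of a string are its intervals of positions, together with the empty set. Its *ends* are its first and last positions.

In the *tree schema*, representations are ordered labelled trees with a common root label. The *parts* of a tree are the sets of nodes that contain the root and are closed under taking parents. Its *ends* are its non-root leaves. This omits the anchors, heads and variables of the full Subtree Schema.

In both schemas, $c(x)$ is the number of parts of $x$ isomorphic to $c$. The initial constraint $c_0$ is the empty string or the bare root. Mutation is *local* if, for every $c\ne c_0$ that occurs in the data, $c\to c$ and $y\to c$ whenever $y$ is $c$ with one end removed.

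For strings, the following *end-editing operator* is local, with $q=1/(4|\mathcal A|+6)$. It chooses uniformly among the $2|\mathcal A|+3$ options of adding a symbol at either end, deleting either end (if present), and leaving the string alone. It then redraws the sign by a fair coin.

Let $P^*$ be any distribution on pairs of candidates that have at most $M$ parts each. A *garbled* trial is made by drawing a pair from $P^*$, replacing each candidate independently by a uniformly random part of itself, and naming the winner by a fair coin. The training distribution $P$ gives a garbled trial with probability $\rho$ and an *intact* trial from $P^*$ otherwise. The garbling may be thought of as a lapse of the learner's own attention. Perturbing arbitrary data slightly in this way is in the spirit of smoothed analysis (Spielman and Teng, 2004).

**Proposition 7.** *If mutation is local and $\rho>0$, then $P$ satisfies Access and Contrast with $D=M$ and $\Gamma=4M^4/\rho$.*

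*Proof.* Let $o_c$ be the $P^*$-probability that $c$ is a part of one of the two candidates. A part of a part is a part, so $p_c\le o_c$, and $o_c\le o_y$ whenever $y$ is a part of $c$. By the definition of garbling,

$$P_0\bigl((y,c_0)\bigr)\ge\frac{\rho\,o_y}{2M^2}. \tag{18}$$

For $y\ne c_0$, the trial $(y,c_0)$ engages $y$. Every part $y\ne c_0$ of $c$ therefore has $p_y\ge\rho p_c/(2M^2)$. Removing ends from $c$ one at a time gives an Access chain.

For Contrast, let $c$ be attested and let $E$ range over the sets of ends of $c$. The parts of $c\setminus E$ are the parts of $c$ that avoid $E$, and the only part containing every end is $c$ itself. By inclusion–exclusion,

$$\sum_E(-1)^{|E|}\,c'(c\setminus E)=\begin{cases}1&\text{if }c'=c,\\0&\text{otherwise.}\end{cases}$$

Put $(c\setminus E,\,c_0)$ in the list of $c$ when $|E|$ is even, and its reversal when $|E|$ is odd. The scores of $c_0$ cancel, so the list has the required sums. Its length is at most $M$, because the sets $c\setminus E$ are distinct parts.

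The trial $(y,c_0)$, or its reversal, is in the list of $c$ only if $y$ is a part of $c$. A pair of candidates has at most $2M$ parts, so the sum of $o_c$ over all such $c$ is at most $2Mo_y$. The left side of (3) is thus at most $2M^2o_y$, and (18) completes the proof. □

**Theorem 2.** *Let $P^*$ be any distribution on pairs of strings, or of trees, with at most $M$ parts each. Let mutation be local, let $\delta\in(0,1)$, and let independent trials be garbled at a rate $0<\rho\le\delta/(4M)$. There are parameters, depending only on $M$, $q$, $\rho$ and $\delta$, for which $T$ and the expected population size are polynomial in $M$, $1/q$ and $1/\rho$, and for every grammar $v^*$,*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal L_{P^*}(v(t))\le\mathcal L_{P^*}(v^*)+\delta\bigl(1+\|v^*\|_1\bigr).$$

*In particular, for strings of length at most $n$ and the end-editing operator, the bounds are polynomial in $n$, $|\mathcal A|$ and $1/\rho$.*

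*Proof.* Apply Theorem 1 with accuracy $\delta/4$, using Proposition 7. The distribution of garbled trials is invariant under reversal, so by convexity every grammar has loss at least $\log2$ on it. The grammar $v^*$ has loss at most $\log2+M\|v^*\|_1$ on it. Hence $1-\rho$ times the average excess loss on $P^*$ is at most

$$\tfrac\delta4\bigl(1+\|v^*\|_1\bigr)+\rho M\|v^*\|_1\le\tfrac\delta2\bigl(1+\|v^*\|_1\bigr).$$

Since $\rho\le1/2$, the inequality follows. Finally, $1/\delta\le1/\rho$, and a string of length $n$ has $1+n(n+1)/2$ parts. □

The data may be variable or categorical. Suppose, for example, that some grammar of total absolute weight $K$ gives every intact pair a gap of at least 1. Since $\sigma(-h)\le\log(1+e^{-h})\le e^{-h}$, scaling that grammar by any $\lambda>0$ bounds the expected average error rate on intact trials by $e^{-\lambda}+\delta(1+\lambda K)$.

## 6 A pattern with no partial credit

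Let $\mathcal A=\{a,b,0,1\}$. For $u\in\{a,b\}^k$, let the intact data consist of the single pair

$$x^+=u\,0\,u\,1\,u,\qquad x^-=u\,1\,u\,0\,u .$$

One constraint, which rewards $0u1$, accounts for the pattern. By Theorem 2, the end-editing breeder learns it from slightly garbled data with resources polynomial in $k$.

Call a string a *key* for $u$ if it has exactly two digits and the stretch between them is $u$. A string with at most one digit occurs equally often in $x^+$ and $x^-$, so the intact pair engages only keys. An attested key has $d_c=\pm1$ on the intact pair, and $|d_c|\le1$ on garbled trials.

### 6.1 Both the noise and the on-line updates matter

For comparison, define the deterministic *averaged breeder*. At each step it multiplies $w_c^s$ by $\exp(\eta s\,\mathbb E_z[\sigma(-H(z))d_c(z)])$. It then redistributes a fraction $\mu$ of each weight according to the end-editing operator, and rounds all weights down to multiples of $\zeta$.

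**Theorem 3.** *Let $u$ be uniformly random, and let $\eta$, $\mu$, $N$ and $T$ be arbitrary but independent of $u$. Each of the following learners stays exactly at chance on the intact pair for $T$ steps, except with probability at most $NT/2^k$:*

1. *the breeder with any blind mutation operator, trained without garbled trials;*
2. *the averaged breeder, at any rate of garbling.*

*Proof.* In the first case, define a *null run* in which errors are decided by fair coins and every micro-constraint has exactly one offspring. Until a key for $u$ appears, no micro-constraint is engaged, so the real run can be coupled to equal the null run.

In the second case, let the null run omit the multiplication step. In that run $w_c^+=w_c^-$ for every $c\ne c_0$, so $H=0$ on all trials. The distribution of garbled trials is invariant under reversal, so $\mathbb E_z\,d_c(z)=0$ for every non-key. Again the real run equals the null run until a key for $u$ appears.

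In both cases the null run is independent of $u$, and it contains at most $NT$ distinct strings in its first $T$ states. Each string is a key for at most one $u$. □

### 6.2 Abruptness

**Theorem 4.** *Let $k\ge60$, and train the end-editing breeder on this pattern with garbling rate $0<\rho\le1/2$. Use parameters that are admissible for the $D$ and $\Gamma$ of Proposition 7, with $\zeta\ge\mu^{26}$. With probability at least $1-2/G$, there is a time $\tau$ with $U^{3/2}\le\tau\le T/L$ such that:*

1. *before $\tau$, the probability of a correct response on the intact pair is within $\mu^{1/3}$ of $1/2$;*
2. *in any interval between $\tau$ and $T$, the number of errors on intact trials is at most $2U$ plus the number of garbled trials.*

*Proof.* Let $\tau$ be the first time at which an attested key is seeded. The key $0u1$ is a target. By Proposition 6, with probability at least $1-1/G$ the run is regular and $\tau\le L^8=T/L$. On that event, the second claim follows by applying Proposition 3 to the seeded key.

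For the first claim, note that a key of weight at least $\sqrt\mu$ is seeded by the next error. An error at most doubles a weight and adds at most $\sqrt\mu$ in mutants. Before $\tau$, every attested key thus has weight at most $3\sqrt\mu$. There are at most $2M$ attested constraints, so the gap on the intact pair is at most $6M\sqrt\mu\le\mu^{1/3}$ in absolute value.

It remains to show that a key is born by time $t_1=\lceil U^{3/2}\rceil$ with probability at most $1/G$. Consider an auxiliary run in which errors are decided by fair coins and reproduction follows (2). For each non-key, $S_c$ is then a mean-zero random walk with steps of size at most $M$. By Kolmogorov's inequality, all these walks stay within $U/64$ of 0 until $t_1$, except with probability at most

$$2M\cdot M^2t_1\,(64/U)^2\le\frac1{2G}.$$

Condition on trials and coins for which they do. Over any stretch in which a lineage keeps a single non-key type, its fitnesses multiply to at most $e^{\eta U/32}\le\mu^{-1/4}$. For the initial type the product is 1. Consider, at any time up to $t_1$, the micro-constraints that have $j\ge1$ mutations in their history and no key among their proper ancestors. Their expected total weight is at most

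$$\binom{t_1}{j}\mu^j\mu^{-j/4}\le\mu^{j/2}.$$

A key requires at least 60 mutations, so one is born with probability at most $2t_1\mu^{30}/\zeta\le2t_1\mu^4$. The probability that no key is born but the mutated lineages at some time weigh more than $\mu^{1/4}$ is at most $2t_1\mu^{1/4}$. While they weigh no more than that, $|H|\le M\mu^{1/4}$ on every trial. The real run can then be coupled to the auxiliary run with total disagreement probability at most $t_1M\mu^{1/4}$. By (7), these three terms total less than $1/(2G)$. □

The plateau thus lasts at least $U^{3/2}$ trials. The improvement that follows takes on the order of $U$ trials, for any fixed accuracy and a sufficiently small garbling rate.

## 7 Discussion

Moreton (2019) suggested that a flat learning curve conceals exploration of the constraint space, and that the curve rises when a useful mutant spreads. Theorem 4 proves this for one family of patterns, and the proof of Theorem 1 shows how the exploration can be efficient. Trial-by-trial fluctuations carry attested constraints up to a weight at which they seed their neighbors. That weight, $\sqrt\mu$, is too small to show in behavior. Within polynomial time the learner comes to hold every frequently engaged constraint in at least trace amounts, including constraints for which it has no use.

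The results also suggest an experiment. Fragments presented with random feedback say nothing about which forms are grammatical, and they give no constraint an average advantage while the learner is guessing. For a blind breeder they can nevertheless make the difference between exponential and polynomial learning time (Theorems 2 and 3). A learner that reads candidate constraints off the stimuli would have no comparable need for them.

The guarantees have several limitations. The exponents in (5) and (6) are far too large to describe human learners or feasible simulations, so the separation is asymptotic. The loss bounds concern expected averages over $T$ independent trials. The analysis needs both signs and rare mutation, and it does not cover the fixed-size, penalty-only population simulated by Moreton (2019). Finally, the bounds are polynomial in the number of parts of a candidate. That number is quadratic in the length of a string, but can be exponential in the size of a branching feature tree. Which feature-based grammars can be bred in time polynomial in the size of the tree remains open.
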